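\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{Definition}{Definition}[section]
\newtheorem{Assumption}{Assumption}[section]
\newtheorem{Remark}{Remark}[section]
\numberwithin{equation}{section}

\def\P{\mathbb{P}}
\def\E{\mathbb{E}}
\def\R{\mathbb{R}}
\def\F{\mathbb{F}}
\def\G{\mathbb{G}}
\def\1{\mathbf{1}}
\def\Ac{\mathcal{A}}
\def\Fc{\mathcal{F}}
\def\Gc{\mathcal{G}}
\def\Mc{\mathcal{M}}
\def\Qc{\mathcal{Q}}
\def\hP{\hat{\mathbb{P}}}
\def\hE{\hat{\mathbb{E}}}
\def\hp{\hat{\pi}}
\def\hX{\hat{X}}
\def\eps{\varepsilon}

\begin{document}

\title{Rates of Approximation by Bounded Strategies in a Default Model under Full/Partial Information}
\author{Claude}
\date{Autonomous unpublished manuscript}
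\maketitle

\begin{abstract}
In a market whose asset jumps at a default time, Lim and Quenez approximate the maximal expected power utility by bounding the invested proportion of wealth by $k$. We study the error of this approximation for a utility exponent in $(0,1)$, a constant volatility and jump size, and a bounded drift and default intensity. Suppose that the drift and the intensity are $\alpha$-H\"older functionals of the log-price path, $0<\alpha<1$, uniformly in an exogenous hidden factor, and that the intensity is bounded away from zero. Then the error is $O(k^{-2\alpha/(1-\alpha)})$, and this order is attained. If the intensity may vanish, smoothness gives no rate at all. When the Merton proportion exceeds the solvency limit, we construct two-state models with $C^\infty$ coefficients in which the error of a partially informed agent tends to zero as slowly as we please, while the error of an insider is zero for large $k$. Every order $k^{-s}$ with $s>1$ also occurs in such a model.
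\end{abstract}

\section{Introduction}

The value function of a utility maximization problem usually solves a backward stochastic differential equation (BSDE) whose generator is not Lipschitz. One way to compute it is to bound the strategies, which makes the generator Lipschitz, and then to relax the bound. Lim and Quenez \cite{LQ} justify this method for the power utility in a market with a default. Their Theorems 4.2 and 5.2 state that the value $J_0^k$ over strategies bounded by $k$ increases to the unrestricted value $J_0$. This holds for an insider, who has full information, and for a classical agent, who sees only the prices and the default. They give no estimate of the error $e_k=J_0-J_0^k$. In this paper we ask how far these two theorems can be made quantitative.

For quadratic BSDEs in a Brownian filtration, several upper bounds are known. Imkeller and dos Reis \cite{IR} prove that, for smooth Markovian data, truncating the generator at level $k$ causes an error smaller than any negative power of $k$. Richou \cite{Ri} bounds the martingale integrand for Lipschitz Markovian data. He also shows that replacing an $\alpha$-H\"older terminal function by a $k$-Lipschitz one costs $O(k^{-\alpha/(1-\alpha)})$. Cheridito and Nam \cite{CN} bound the integrand for path-dependent data, and Kharroubi and Lim \cite{KL} do so for Markovian equations with one jump. Portfolio problems with defaults and a hidden Markov chain are solved by Capponi \emph{et al.} \cite{CFP} and by Bo \emph{et al.} \cite{BLY}. We know of no earlier lower bound on the rate of convergence of $J_0^k$.

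Throughout, the utility is $x^\gamma$ with $0<\gamma<1$, the volatility and the jump size are constant, and the drift and the intensity are bounded. We first treat a positive intensity. The drift and the intensity may depend on the log-price path and on an exogenous hidden factor, and their regularity in the path is uniform in that factor. If they are Lipschitz, then $e_k=0$ for large $k$. If they are $\alpha$-H\"older and the intensity is bounded away from zero, the worst error is of exact order
\[
k^{-2\alpha/(1-\alpha)}.
\]
We obtain corresponding upper and lower bounds for every concave modulus of continuity. The exponent is twice the one obtained by regularizing the data, and no regularity of the filter is assumed.

Our main example concerns an intensity which may vanish. A firm is either healthy or distressed, and only a distressed firm can default. It becomes distressed at a rate which is a $C^\infty$ function of time and log-price. We assume that the Merton proportion is too large to survive a default. The insider then has a bounded optimal strategy. For the classical agent, a suitable choice of the rate makes $e_k$ eventually larger than any given sequence tending to zero. If default is impossible on an initial time interval, other choices give any exact order $k^{-s}$ with $s>1$.

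The starting point is a known observation (see Liu \emph{et al.} \cite{LLP}): a possible jump limits leverage, however unlikely it is. The classical agent is subject to this limit as soon as the price has visited the region where distress can begin. He therefore hedges an implicit barrier option on that region, and the smoothness of the rate places no restriction on its shape. All our examples satisfy the hypotheses of \cite{LQ}, so they limit what can be proved in that setting. Our upper bounds do not cover the non-constant volatilities and jump sizes allowed there, and we do not treat the exponential utility.

Section 2 sets out the model. Section 3 gives a two-sided estimate of $e_k$ in terms of the optimal strategy. Section 4 contains the rates for a positive intensity, and Section 5 the two-state examples. The more technical proofs are collected in the Appendix.

\section{The model}

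We fix $T>0$, $\gamma\in(0,1)$, $\sigma>0$, $\Lambda>0$ and $\beta>-1$ with $\beta\neq0$, and we put $p=1/(1-\gamma)$. The letters $c$ and $C$ denote positive constants which may change from line to line. Unless otherwise stated, they depend only on these parameters.

Let $(\Omega,\Fc,\F,\P)$ satisfy the usual conditions and carry a Brownian motion $W$ and a default time $\tau>0$. We write $N_t=\1_{\tau\le t}$ and suppose that $N_t-\int_0^{t\wedge\tau}\lambda_sds$ is a martingale. The interest rate is zero and the risky asset follows
\[
dS_t=S_{t^-}(\sigma\,dB_t+\beta\,dN_t),\qquad B_t=W_t+\int_0^t\theta_sds .
\]

\begin{Assumption}
The processes $\theta$ and $\lambda$ are $\F$-predictable, with $|\theta|\le\Lambda$ and $0\le\lambda\le\Lambda$.
\end{Assumption}

The classical agent observes the augmented filtration $\G$ of $(S,N)$, which is that of $(B,N)$. Full information is the special case $\F=\G$.

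\begin{Definition}\label{adm}
The set $\Ac$ consists of the $\G$-predictable processes $\pi$ such that, almost surely, $\int_0^T\pi_t^2dt<\infty$ and $1+\beta\pi_\tau\ge0$ on $\{\tau\le T\}$. The set $\Ac^k$ consists of those bounded by $k$.
\end{Definition}

The wealth satisfies $dX^\pi_t=X^\pi_{t^-}\pi_t(\sigma dB_t+\beta dN_t)$ with $X_0^\pi=1$. We set
\[
J_0=\sup_{\pi\in\Ac}\E[(X_T^\pi)^\gamma],\qquad J_0^k=\sup_{\pi\in\Ac^k}\E[(X_T^\pi)^\gamma],\qquad e_k=J_0-J_0^k .
\]
More generally, $J_t$ is the value, given $\Gc_t$, of the problem started at time $t$ with unit wealth.

\begin{Lemma}\label{moment}
For $a\in(0,1)$ there is a constant $C_a$ such that $e^{-C_at}(X_t^\pi)^a$ is an $\F$-supermartingale for every $\pi\in\Ac$. In particular $1\le J\le C$.
\end{Lemma}

\begin{proof}
Since $(1+x)^a-1\le ax$, the drift of $(X^\pi)^a$ is at most $(X^\pi)^a$ times
$a\Lambda(\sigma+|\beta|)|\pi|-\frac12a(1-a)\sigma^2\pi^2$, which is bounded above. A non-negative local supermartingale is a supermartingale. The strategy $\pi=0$ gives $J\ge1$.
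\end{proof}

Let $\tilde\theta$ and $\tilde\lambda$ be the $\G$-predictable projections of $\theta$ and $\lambda$. The innovation processes are $\bar W_t=B_t-\int_0^t\tilde\theta_sds$ and $\bar M_t=N_t-\int_0^{t\wedge\tau}\tilde\lambda_sds$. We use the following result of \cite[Proposition 4.3, Theorems 4.1 and 5.2]{LQ}, with the integrands divided by $J_-$. See Nutz \cite{Nu} for general semimartingales.

\begin{Theorem}[Lim and Quenez]\label{LQthm}
There are $\G$-predictable processes $z,u$ and an optimal strategy $\hp$, with wealth $\hX$, such that $\hX^\gamma J$ is a $\G$-martingale and
\[
dJ_t=J_{t^-}\big(z_td\bar W_t+u_td\bar M_t-g_t(\hp_t)dt\big),\qquad J_T=1 .
\]
Here, with $\kappa_t=\tilde\lambda_t(1+u_t)\1_{t\le\tau}$,
\[
g_t(x)=\gamma\sigma(\tilde\theta_t+z_t)x-\tfrac12\gamma(1-\gamma)\sigma^2x^2+\kappa_t\big((1+\beta x)^\gamma-1\big).
\]
Almost everywhere, $\hp_t$ maximizes $g_t$ over $\{1+\beta x\ge0\}$ if $\tilde\lambda_t\1_{t\le\tau}>0$, and over $\R$ otherwise.
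\end{Theorem}

Terms multiplied by a zero intensity are always read as zero. Since $1+u_\tau=J_\tau/J_{\tau^-}$, we have $c\tilde\lambda\le\kappa\le C\tilde\lambda$ a.e.\ up to default. Where $\kappa>0$, the function $g$ has infinite slope at $-1/\beta$. Hence $1+\beta\hp>0$ there, $\hX$ is positive, and
\begin{equation}\label{foc}
\sigma(\tilde\theta+z)-(1-\gamma)\sigma^2\hp+\kappa\beta(1+\beta\hp)^{\gamma-1}=0 .
\end{equation}
From $g(\hp)\ge g(0)=0$ and $(1+x)^\gamma-1\le\gamma x$ we also get
\begin{equation}\label{pibound}
|\hp|\le C(1+|z|).
\end{equation}
On a stochastic interval where $\kappa=0$, we have $\sigma\hp=p(\tilde\theta+z)$. It\^o's formula then gives the power transformation of Zariphopoulou \cite{Za}:
\begin{equation}\label{free}
\frac{dJ^p}{J^p}=(\sigma\hp-p\tilde\theta)(dB-p\tilde\theta\,dt)-\frac{\gamma p^2}{2}\tilde\theta^2dt,
\qquad
\frac{d(\hX^\gamma J)}{\hX^\gamma J}=(\sigma\hp-\tilde\theta)\,d\bar W .
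\end{equation}

\section{The cost of bounding the strategies}

Define $\hP\sim\P$ on $\Fc_T$ by $d\hP/d\P=\hX_T^\gamma/J_0$.

\begin{Theorem}\label{twosided}
For every $k\ge1/|\beta|$,
\[
c\,\hE\int_0^T(|\hp_t|-k)_+^2dt\ \le\ e_k\ \le\ C\,\hE\int_0^T(|\hp_t|-k)_+^2dt .
\]
\end{Theorem}

We take $\hX$ as num\'eraire, as Kramkov and S\^{\i}rbu \cite{KS} do. The lower bound is modelled on the estimates for Hellinger integrals in \cite[Chapter V]{JS}.

By Girsanov's theorem, $\hat W=B-\int(\tilde\theta+z+\gamma\sigma\hp)dt$ is a $(\hP,\G)$-Brownian motion and $N$ has $(\hP,\G)$-intensity $\hat\lambda=\kappa(1+\beta\hp)^\gamma$. Let $\hat M=N-\int\hat\lambda\,dt$. For $\pi\in\Ac$, put
\[
Q=X^\pi/\hX,\qquad\delta=\pi-\hp,\qquad y=\frac{\beta\delta}{1+\beta\hp}\1_{\kappa>0}.
\]
It\^o's formula and (\ref{foc}) yield
\begin{equation}\label{Q}
dQ_t=Q_{t^-}(\sigma\delta_t\,d\hat W_t+y_t\,d\hat M_t).
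\end{equation}
In particular $\hE[Q_T]\le1$. Note also that $\E[(X^\pi_T)^\gamma]=J_0\hE[Q_T^\gamma]$.

\begin{Lemma}\label{bmo}
Let $n_0=(1+\gamma)/(1-\gamma)$. For every $\Fc_T$-measurable $\chi\ge0$, every $A\in\Fc_T$ and every $\G$-stopping time $\tau_1\le T$,
\[
\hE[\chi|\Gc_t]\le C\,\E[\chi^{n_0}|\Gc_t]^{1/n_0},\qquad
\P(A)\le C\,\hP(A)^{1-\gamma},\qquad
\hE\Big[\int_{\tau_1}^T\hp_t^2dt\Big|\Gc_{\tau_1}\Big]\le C .
\]
\end{Lemma}

\begin{proof}
The first estimate follows from H\"older's inequality and Lemma \ref{moment} with $a=(1+\gamma)/2$. The second follows from $\P(A)=J_0\hE[\hX_T^{-\gamma}\1_A]$ and $\hE[1/\hX_T]\le1$.

For the third, take $\pi=0$ in (\ref{Q}). Since $\log(1+y)\le y$, the process $\log\hX-\frac12\sigma^2\int\hp^2dt$ is the sum of a $\hP$-local martingale and a non-decreasing process. For localizing times $\tau_2\ge\tau_1$, the inequality $\log x\le Cx^{(1-\gamma)/2}$ therefore gives
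\[
\frac{\sigma^2}2\hE\Big[\int_{\tau_1}^{\tau_2}\hp_t^2dt\Big|\Gc_{\tau_1}\Big]
\le C\,\E\Big[\Big(\frac{\hX_{\tau_2}}{\hX_{\tau_1}}\Big)^{(1+\gamma)/2}\frac{J_{\tau_2}}{J_{\tau_1}}\Big|\Gc_{\tau_1}\Big]\le C .
\]
We conclude by monotone convergence.
\end{proof}

\begin{proof}[Proof of Theorem \ref{twosided}]
Let $D_t=\int_0^t(|\hp_s|-k)_+^2ds$. By Lemma \ref{bmo}, $\hE[D_T]<\infty$.

For the upper bound, take $\pi=(-k)\vee\hp\wedge k$. If $\kappa>0$ and $|\hp|>k$, then $|\beta\hp|>1$ and $\beta\hp>-1$, so that $1\le1+\beta\pi\le1+\beta\hp$. Hence $\pi\in\Ac^k$, $-1<y\le0$, and
\[
0\le\hat\lambda\big(y-\log(1+y)\big)\le\frac{\hat\lambda y^2}{1+y}\le\kappa\beta^2\delta^2 .
\]
Since $\hE\int_0^T\hat\lambda\,dt\le1$, both $\int\delta\,d\hat W$ and $\int\log(1+y)\,d\hat M$ are $\hP$-martingales. Thus
\[
-\hE[\log Q_T]=\hE\int_0^T\Big(\frac{\sigma^2\delta^2}2+\hat\lambda\big(y-\log(1+y)\big)\Big)dt\le C\,\hE[D_T].
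\]
The upper bound follows from $J_0^k/J_0\ge\hE[Q_T^\gamma]\ge1+\gamma\hE[\log Q_T]$.

For the lower bound, take any $\pi\in\Ac^k$, so that $|\delta|\ge(|\hp|-k)_+$. Let $b=\gamma(1-\gamma)\sigma^2/2$. By (\ref{Q}) and $(1+y)^\gamma\le1+\gamma y$, the process $Q^\gamma e^{bD}$ is a $\hP$-supermartingale. We apply H\"older's inequality to the product
\[
Q_T^\gamma=\big(Q_T^\gamma e^{bD_T}\big)^{1/2}\,Q_T^{\gamma/2}\,\big(e^{-pbD_T}\big)^{(1-\gamma)/2}
\]
and take the supremum over $\pi$. This gives
\[
J_0^k/J_0\le\hE[e^{-pbD_T}]^{(1-\gamma)/2}\le1-c\,\hE[D_T\wedge1].
\]
Finally, Lemma \ref{bmo} at the time $\inf\{t:D_t\ge1\}\wedge T$ shows that
$\hE[D_T]\le\hE[D_T\wedge1]+C\,\hP(D_T\ge1)\le C\,\hE[D_T\wedge1]$.
\end{proof}

\section{The case of a positive intensity}\label{positive}

In this section the coefficients are functionals of the path of $B$, of the default history and of a hidden factor $H$. Since
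\[
\log(S_t/S_0)=\sigma B_t-\sigma^2t/2+N_t\log(1+\beta),
\]
regularity in $B$ means regularity in the log-price for a fixed default time.

We work on a canonical product space. Under a measure $\P^0$ the coordinates $B$, $\tau$, $H$ are independent, $B$ is a Brownian motion, $\tau$ is a standard exponential variable, and $H$ takes values in an arbitrary measurable space. For example, $H$ may be the whole path of an exogenous process. The coefficients $\theta_t(B,\tau,H)$ and $\lambda_t(B,H)$ are predictable for the raw filtration generated by $H$, $B$ and $N$, whose augmentation is $\F$. We define $d\P=L\,d\P^0$ with
\begin{equation}\label{L}
L=\exp\Big(\int_0^T\theta_tdB_t-\frac12\int_0^T\theta_t^2dt+\int_0^{T\wedge\tau}(1-\lambda_t)dt\Big)\lambda_\tau^{N_T}.
\end{equation}
This is a model of the kind described in Section 2. It is a full information model when $H$ is constant. If $\lambda_t>0$ for all $t>0$, then $\P\sim\P^0$, so the set $\Ac$ is the same for all such models.

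A \emph{modulus} is a non-zero, continuous, concave, non-decreasing function $\omega$ on $[0,\infty)$ with $\omega(0)=0$. Write $\|w\|_t=\sup_{s\le t}|w_s|$. We say that the model has modulus $\omega$ if, for all values of the arguments,
\[
|\theta_t(w,v,h)-\theta_t(w',v,h)|\vee|\lambda_t(w,h)-\lambda_t(w',h)|\le\omega(\|w-w'\|_t).
\]

We shall compare a model having a positive intensity with a second model $(\theta',\lambda')$, of density $L'$. We have
\begin{equation}\label{ratio}
\frac{L'}L=e^{\Xi}\Big(\frac{\lambda'_\tau}{\lambda_\tau}\Big)^{N_T},\qquad
\Xi=\int_0^T(\theta'-\theta)dW-\frac12\int_0^T(\theta'-\theta)^2dt-\int_0^{T\wedge\tau}(\lambda'-\lambda)dt .
\end{equation}

\subsection{Lipschitz coefficients}

\begin{Theorem}\label{lip}
Suppose that $\lambda_t>0$ for all $t>0$ and that the model has modulus $\omega(x)=Kx$. Then $|\hp|\le C(1+K)$ a.e. Hence $e_k=0$ for $k\ge C(1+K)$.
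\end{Theorem}

This is the counterpart, with a hidden factor, of the bounds in \cite{Ri,CN,KL}. The constant does not depend on a lower bound for $\lambda$. Appendix \ref{appA} contains the proof.

\subsection{General modulus}

Fix $\underline\lambda\in(0,\Lambda]$. Let $\Mc(\omega)$ be the class of models with modulus $\omega$ and $\lambda\ge\underline\lambda$, and set
\[
\omega^*(K)=\sup_{x\ge0}\,(\omega(x)-Kx).
\]

\begin{Theorem}\label{modulus}
For every modulus $\omega$ there are constants $c,C,k_0$, depending also on $\omega$ and $\underline\lambda$, such that
\[
c\,\omega^*(Ck)^2\le\sup_{\Mc(\omega)}e_k\le C\,\omega^*(ck)^2,\qquad k\ge k_0 .
\]
If $\omega(x)=K_0x^\alpha$ with $K_0>0$ and $0<\alpha<1$, both bounds are of order $k^{-2\alpha/(1-\alpha)}$. In that case a single full information model in $\Mc(\omega)$ satisfies $e_k\ge c\,k^{-2\alpha/(1-\alpha)}$ for all $k\ge k_0$.
\end{Theorem}

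\begin{proof}
We prove the upper bound here and the lower bounds in Appendix \ref{appB}. Define the inf-convolution
\[
\theta'_t(w,v,h)=\inf_{w'}\big\{\theta_t(w',v,h)+K\|w-w'\|_t\big\},
\]
and define $\lambda'$ in the same way. The infimum may be taken over a countable dense set, so $\theta'$ and $\lambda'$ are predictable. They are $K$-Lipschitz and obey the same bounds as $\theta$ and $\lambda$. They differ from $\theta$ and $\lambda$ by at most $\eta=\omega^*(K)\wedge2\Lambda$.

Let $G=L'/L$. In (\ref{ratio}) we have $\E|\Xi|^n\le C_n\eta^n$ and $\E[e^{n|\Xi|}]\le C_n$ for all $n\ge1$, and $|\lambda'/\lambda-1|\le\eta/\underline\lambda$. Lemma \ref{bmo} then gives
\begin{equation}\label{Gmom}
\hE|G-1|^n\le C_n\eta^n,\qquad n\ge1.
\end{equation}

Take $K=ck$ with $c$ small. By Theorem \ref{lip}, the optimal strategy $\pi'$ of the second model belongs to $\Ac^k$ for large $k$. We use it in the first model and put $Q=X_T^{\pi'}/\hX_T$. The optimality of $\pi'$ gives $\hE[G(Q^\gamma-1)]\ge0$. Since also $\hE[Q]\le1$, we obtain
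\[
\frac{e_k}{J_0}\le\hE[1-Q^\gamma]\le\hE\big[(2G-1)(Q^\gamma-1)-\gamma(Q-1)\big]\le\hE[\psi(2G-1)],
\]
where
\[
\psi(a)=\sup_{x\ge0}\{a(x^\gamma-1)-\gamma(x-1)\}=(1-\gamma)a_+^p-a+\gamma .
\]
As $\psi(1)=\psi'(1)=0$, we have $\psi(a)\le C(|a-1|^2+|a-1|^{2\vee p})$. Now (\ref{Gmom}) yields $e_k\le C\eta^2$.
\end{proof}

\section{Partial information with a vanishing intensity}\label{chain}

We now take $\theta$ constant. Without default, the growth rate of the expected utility for a proportion $x$ is
\[
m(x)=\gamma\sigma\theta x-\tfrac12\gamma(1-\gamma)\sigma^2x^2 .
\]
Its maximum $r=\gamma p\theta^2/2$ is attained at the Merton proportion $\pi^M=p\theta/\sigma$. We fix $t_0\in(0,T)$ and a $C^\infty$ function $\ell:[0,T]\to[0,\Lambda]$, for instance a positive constant. The following assumption is in force throughout the section.

\begin{Assumption}\label{merton}
We have $-1<\beta<0$, $\pi^M>1/|\beta|$ and $\int_{t_0}^T\ell(t)dt>0$.
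\end{Assumption}

Let $\Qc$ be the set of $C^\infty$ functions $q$ on $\R^2$, with bounded derivatives of all orders, such that
\[
0\le q\le\frac{\sigma\theta}{2|\beta|\Lambda t_0},\qquad q(t,\cdot)=0\ \text{ for }t\ge t_0 .
\]
Put $\xi_t=B_t-p\theta t$. Before default, this is an affine function of $(t,\log S_t)$. Let $H,H'$ be standard exponential variables such that $W,H,H'$ are independent. For $q\in\Qc$, define
\[
Y_t=\1_{\{\int_0^tq(s,\xi_s)ds\ge H\}},\qquad\lambda_t=\ell(t)Y_{t^-},\qquad\tau=\inf\Big\{t\le T:\int_0^t\lambda_sds\ge H'\Big\},
\]
with $\inf\emptyset=\infty$. The firm thus passes from the healthy state $0$ to the distressed state $1$ at rate $q(t,\xi_t)$. The insider observes the augmented filtration $\F$ of $(W,Y,N)$. His strategies are those of Definition \ref{adm} with $\F$ in place of $\G$. The error $e_k$ is still that of the classical agent. Constants may now depend on $\theta$, $\ell$ and $t_0$, but not on $q$ unless we say so.

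\subsection{The errors of the two agents}

\begin{Proposition}\label{insider}
There is $k_0$ such that, for every $q\in\Qc$, the insider has an optimal strategy bounded by $k_0$.
\end{Proposition}

\begin{Theorem}\label{slow}
For every sequence $\eps_k\to0$ there is a compactly supported $q\in\Qc$ such that $e_k\ge\eps_k$ for all large integers $k$.
\end{Theorem}

For regions bounded by a parabola we can find the exact order. Given $a\in\R$, let $x_0=-(a+1)\sqrt{t_0}$ and
\[
O_a=\{(t,x):t<t_0,\ x<x_0+a\sqrt{t_0-t}\}.
\]
Let $\nu(a)$ be the lowest Dirichlet eigenvalue of $-\partial_x^2+x\partial_x$ in $L^2((a,\infty),e^{-x^2/2}dx)$. This operator is unitarily equivalent to the harmonic oscillator $-\partial_x^2+x^2/4-1/2$ on $(a,\infty)$. Its spectrum is therefore discrete, and $\nu$ is a continuous increasing map of $\R$ onto $(0,\infty)$. The eigenfunctions $x$ and $x^2-1$ show that $\nu(0)=1$ and $\nu(1)=2$.

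\begin{Theorem}\label{parabola}
Suppose in addition that $\ell=0$ on $[0,t_0]$. If $q\in\Qc$ and $\{q>0\}=O_a$, then for all large $k$,
\[
c\,k^{-1-\nu(a)}\le e_k\le C\,k^{-1-\nu(a)},
\]
with constants depending also on $a$ and $q$.
\end{Theorem}

Every open subset of $(-\infty,t_0)\times\R$ equals $\{q>0\}$ for some $q\in\Qc$: it suffices to add countably many bump functions with small enough weights. So every order $k^{-s}$ with $s>1$ occurs. Proposition \ref{insider} and Theorem \ref{parabola} are proved in Appendices \ref{appC} and \ref{appD}. The rest of this section proves Theorem \ref{slow}.

\subsection{Filtering}

Since $\theta$ is constant, $W$ is observed. Given $W$, the probabilities of $\{Y_t=0\}$ and of $\{Y_t=1,\tau>t\}$ are
\[
f_t^0=e^{-\int_0^tq(s,\xi_s)ds},\qquad f^1_t=\int_0^tq(s,\xi_s)f_s^0\,e^{-\int_s^t\ell}\,ds .
\]
Hence, up to default, $\tilde\lambda_t=\ell(t)f_t$, where $f=f^1/(f^0+f^1)$ solves
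\begin{equation}\label{filter}
\frac{df_t}{dt}=(1-f_t)\big(q(t,\xi_t)-\ell(t)f_t\big),\qquad f_0=0 .
\end{equation}
Let $O=\{q>0\}$ and $\zeta=\inf\{t\ge0:(t,\xi_t)\in O\}$. Then $f_t>0$ if and only if $t>\zeta$, and no default occurs up to $\zeta$. Moreover $f\le t_0\sup q$, so that
\begin{equation}\label{small}
|\beta|\tilde\lambda_t\le\sigma\theta/2,\qquad t\le\tau.
\end{equation}

We compare $J$ with the Merton value through
\[
R_t=e^{-pr(T-t)}J_t^p ,
\]
which satisfies $c\le R\le C$. A visit to $O$ lowers $R$ by a fixed amount, however small $q$ is.

\begin{Lemma}\label{gap}
We have $R_{t_0}=1$ on $\{\zeta\ge t_0\}$, and $R_\zeta\le1-c$ on $\{\zeta<t_0\}$.
\end{Lemma}

\begin{proof}
On $\{\zeta\ge t_0\}$ default is impossible, so $J_{t_0}$ is the Merton value.

On $\{\zeta<t_0\}$, let $b(t)=b_0\int_t^T\ell$ with $0<b_0\le1/(2\Lambda T)$. We claim that, for $b_0$ small,
\[
e^{-rt}\hX_t^\gamma\big(1-b(t)(1-N_t)\big),\qquad t\ge\zeta,
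\]
is a $\G$-supermartingale. After default its drift is non-positive because $m\le r$. Before default its drift is $e^{-rt}\hX_t^\gamma$ times
\begin{equation}\label{drift}
(1-b)(m(\hp)-r)+\tilde\lambda\big((1+\beta\hp)^\gamma-1\big)+b_0\ell+\tilde\lambda b .
\end{equation}
This is non-positive when $\ell(t)=0$.

When $\ell(t)>0$ and $t>\zeta$, we have $\tilde\lambda>0$ and hence $\hp\le1/|\beta|$. Put $r_1=m(1/|\beta|)$, which lies in $(0,r)$ by Assumption \ref{merton}. Then
\[
(1-b)m(\hp)+\tilde\lambda\big((1+\beta\hp)^\gamma-1\big)\le(1-b)r_1 .
\]
Indeed, for $\hp\ge0$ we have $m(\hp)\le r_1$ and the second term is non-positive. For $\hp<0$ the left side is at most $-\gamma|\hp|(\sigma\theta/2-|\beta|\tilde\lambda)$, which is non-positive by (\ref{small}). So (\ref{drift}) is at most $-(r-r_1)/2+b_0\Lambda(1+\Lambda T)$, and the claim follows.

Since $\hX^\gamma J$ is a martingale and $b(T)=0$, we conclude that $J_\zeta\le(1-b(\zeta))e^{r(T-\zeta)}$. Finally $b(\zeta)\ge b(t_0)>0$.
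\end{proof}

\subsection{The implicit barrier option}

Let $\P^*$ have density $\exp(\gamma p\theta W_T-\frac12\gamma^2p^2\theta^2T)$ with respect to $\P$. Under $\P^*$, the process $\xi_t=W_t-\gamma p\theta t$ is a Brownian motion. Set
\[
\rho_t=\P^*(\zeta<t_0\,|\,\Gc_t).
\]
This is the $\P^*$-value of an option paying one if the path touches $O$. It depends on $q$ only through $O$.

\begin{Proposition}\label{touch}
For all $q\in\Qc$, $k\ge1/|\beta|$ and $0\le t<t_0$,
\[
e_k\ge c\,\E^*\Big[\big(\rho_t(1-\rho_t)-Ck^2(t_0-t)\big)_+\Big].
\]
\end{Proposition}

\begin{proof}
On $[0,\zeta\wedge t_0]$ we have $\kappa=0$, so (\ref{free}) gives
\begin{equation}\label{R}
dR_s=R_s\,\sigma(\hp_s-\pi^M)\,d\xi_s,\qquad\frac{d\hP}{d\P^*}\Big|_{\Gc_s}=\frac{R_s}{R_0}.
\end{equation}
The stopped process $R$ is thus a bounded $\P^*$-martingale. By Lemma \ref{gap}, the conditional variance of $R_{\zeta\wedge t_0}$ given $\Gc_t$ is at least $c\rho_t(1-\rho_t)$. By It\^o's isometry it is at most
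\[
C\,\E^*\Big[\int_t^{t_0}\1_{s\le\zeta}(|\hp_s|-k)_+^2ds\Big|\Gc_t\Big]+Ck^2(t_0-t).
\]
We compare the two bounds and take positive parts and expectations. Since $\hP\ge c\,\P^*$ on $\Gc_{\zeta\wedge t_0}$, Theorem \ref{twosided} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{slow}]
For $j\ge1$ let $I_j=[2^{-j},\frac32 2^{-j}]$. If $i<j$, the distance between $I_i$ and $I_j$ is at least $2^{-i-2}$. Divide $I_j$ into $4n_j$ cells of equal length $d_j$, grouped into consecutive blocks of four. Let $A_j$ be the union of the interiors of the first cells of the blocks, and let $A'_j$ be the union of the third cells. The integers $n_j$ are chosen below, with $(d_j)$ decreasing and $d_1^2\le t_0/2$. Put $t_j=t_0-d_j^2$ and
\[
O=\bigcup_{j\ge1}(t_j,t_0)\times A_j .
\]
This set is open and bounded, so $O=\{q>0\}$ for a compactly supported $q\in\Qc$.

We first show that the event $E_j=\{\zeta\ge t_j,\ \xi_{t_j}\in A'_j\}$ satisfies $\P^*(E_j)\ge c2^{-j}$. The set $A_j'\subset[0,1]$ has length $2^{-j-3}$, so $\P^*(\xi_{t_j}\in A_j')\ge c2^{-j}$. Condition on $\xi_{t_j}=x\in A_j'$. If $\zeta<t_j$, then for some $i<j$ the path visits $I_i$ during $[t_j-d_i^2,t_j]$. For the Brownian bridge, the supremum of $|\xi_s-x|$ over that interval has mean at most $Cd_i$. By Markov's inequality,
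\[
\P^*(\zeta<t_j\,|\,\xi_{t_j}=x)\le C\sum_i2^id_i\le\tfrac12,
\]
provided that $d_i\le c_04^{-i}$ for a small constant $c_0$. This proves the estimate.

Next we show that $\rho_{t_j}(1-\rho_{t_j})\ge c$ on $E_j$. On this event $\xi_{t_j}$ is at distance at least $d_j$ from $\bigcup_iA_i$, and the remaining time is $d_j^2$. By scaling,
\[
1-\rho_{t_j}\ge\P^*\Big(\sup_{t_j\le s\le t_0}|\xi_s-\xi_{t_j}|<d_j\Big)\ge c .
\]
With conditional probability at least $c$, the endpoint $\xi_{t_0}$ lies in the interior of the first cell of the same block. The path then enters $O$ before $t_0$, by continuity. Hence $\rho_{t_j}\ge c$.

Proposition \ref{touch} at $t=t_j$ now provides $c_1>0$, independent of the choice of $(n_j)$, such that
\[
e_k\ge c_12^{-j}\qquad\text{whenever }1/|\beta|\le k\le c_1/d_j .
\]
Choose integers $1/|\beta|\le k_1<k_2<\cdots$ such that $\eps_k\le c_12^{-j-1}$ for $k>k_j$. Then choose $n_j$ so large that the earlier conditions hold and $d_j\le c_1/k_j$. For $j\ge2$ and $k_{j-1}<k\le k_j$ we get $e_k\ge c_12^{-j}\ge\eps_k$.
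\end{proof}

\begin{Remark}
Suppose that $\ell>0$ and that we add a positive constant, however small, to $q$. By (\ref{filter}), $f_t$ is then positive for $t>0$ and Lipschitz in the path. Theorem \ref{lip}, applied with the intensity $\ell f$, gives $e_k=0$ for large $k$. The slow convergence is therefore caused by the zero set of $q$.
\end{Remark}

\begin{Remark}
The classical agent's problem is also a full information problem, with intensity $\ell(t)f_t$ and a Markov factor $(\xi,f)$ whose coefficients are smooth. So Theorem \ref{slow} rules out a rate in Theorem 4.2 of \cite{LQ} as well as in its Theorem 5.2, even for smooth Markovian coefficients.
\end{Remark}

\appendix
\bigskip
\begin{center}{\Large\textbf{Appendix}}\end{center}

\section{Proof of Theorem \ref{lip}}\label{appA}

We shift the Brownian path, as in Bismut's approach to integration by parts \cite{Bi}, and use the optimality of $\hp$ in place of its differentiability.

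Fix $0\le s<t\le T$, an event $A\in\sigma(B_v,N_v:v\le s)$ and a small $\eps\in\R$. Let $\Theta$ be the map of $\Omega$ which leaves $(\tau,H)$ fixed and adds $\eps\1_A\int_0^\cdot\1_{(s,t]}(v)dv$ to $B$. Its inverse is obtained by changing the sign of $\eps$. It preserves the raw filtration of $(B,N)$ and the null sets of $\P^0$. Take a version of $\hp$ which is predictable for that filtration. Since $\P\sim\P^0$, the strategy $\pi^\eps=\hp\circ\Theta^{-1}$ is admissible. This step uses the positivity of $\lambda$.

Let $\theta'=\theta\circ\Theta$ and $\lambda'=\lambda\circ\Theta$, and let $L'$ be the corresponding density (\ref{L}). Then
\[
X_T^{\pi^\eps}\circ\Theta=\hX_T\exp\Big(\eps\sigma\1_A\int_s^t\hp_vdv\Big),\qquad
L\circ\Theta=L'\exp\Big(\eps\1_A\int_s^t\theta'_vdv\Big).
\]
By the Cameron--Martin formula, the inequality $\E^0[L(X_T^{\pi^\eps})^\gamma]\le J_0$ becomes $\hE[G_\eps e^{\eps\1_A\Gamma_\eps}]\le1$, where $G_\eps=L'/L$ and
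\[
\Gamma_\eps=\int_s^t(\gamma\sigma\hp_v+\theta'_v)dv-(B_t-B_s)-\frac\eps2(t-s).
\]
Replacing $G_\eps$ by $G_\eps\wedge1$ and using $e^x\ge1+x$, we obtain
\begin{equation}\label{A1}
\eps\,\hE[(G_\eps\wedge1)\1_A\Gamma_\eps]\le\hE[(1-G_\eps)_+].
\end{equation}

The differences $\theta'-\theta$ and $\lambda'-\lambda$ vanish outside $(s,T]\times A$ and are bounded by $\eta=K|\eps|(t-s)$. We may assume $\eta\le1$. By (\ref{ratio}),
\[
(1-G_\eps)_+\le|\Xi|+\eta\,\1_A\1_{s<\tau\le T}/\lambda_\tau .
\]
The Burkholder--Davis--Gundy inequality and Lemma \ref{bmo} give $\hE[|\Xi|\,|\Gc_s]\le C\eta\1_A$. For the second term we use, in turn, Lemma \ref{moment} at time $\tau$, the $\F$-compensator of $N$, the bound $J\ge1$, and Lemma \ref{bmo}:
\begin{align*}
\hE[\1_A\1_{s<\tau\le T}/\lambda_\tau]
&\le C\,\E[\1_A\1_{s<\tau\le T}\hX_\tau^\gamma/\lambda_\tau]
=C\,\E\Big[\1_A\int_s^T\1_{v\le\tau}\hX_v^\gamma(1+\beta\hp_v)^\gamma dv\Big]\\
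&\le C\,\hE\Big[\1_A\int_s^T(1+|\hp_v|)dv\Big]\le C\,\hP(A).
\end{align*}
The right side of (\ref{A1}) is therefore at most $CK|\eps|(t-s)\hP(A)$.

In particular $G_\eps\wedge1\to1$ in probability as $\eps\to0$. By Lemma \ref{bmo}, the variables $\Gamma_\eps$ are dominated in $L^1(\hP)$. Dividing (\ref{A1}) by $|\eps|$ and letting $\eps\to0$ from both sides gives
\[
|\hE[\1_A\Gamma_0]|\le CK(t-s)\hP(A).
\]
This holds for all $s<t$ and all $A$. Hence the continuous integrable process
\[
B_t-\gamma\sigma\int_0^t\hp_vdv=\hat W_t+\int_0^t(\tilde\theta_v+z_v)dv
\]
becomes a $(\hP,\G)$-supermartingale when $(\Lambda+CK)t$ is subtracted, and a submartingale when it is added. By uniqueness of the semimartingale decomposition, $|\tilde\theta+z|\le\Lambda+CK$. We conclude with (\ref{pibound}). \qed

\section{Proof of the lower bounds in Theorem \ref{modulus}}\label{appB}

Take $H$ constant, $\lambda=\Lambda$ and $\theta_t=\vartheta(B_{T/2})\1_{t>T/2}$, where $\vartheta$ has values in $[\Lambda/2,\Lambda]$. We specify $\vartheta$ through
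\[
F=\exp(\gamma p^2T\vartheta^2/4).
\]
The permitted values of $F$ form an interval $[F_0-F_1,F_0+F_1]$, on which $\vartheta$ is a Lipschitz function of $F$. We take
\[
F(x)=F_0+\sum_{n\ge1}a_n\cos nx,\qquad a_n\ge0,\quad\sum_na_n\le F_1 .
\]

\begin{Lemma}\label{fourier}
There is $C_1$ such that $e_k\ge c\,a_n^2$ whenever $k\ge1/|\beta|$ and $na_n\ge C_1k$.
\end{Lemma}

\begin{proof}
We work on $A=\{\tau\le T/4\}$. By Lemma \ref{bmo}, $\hP(A)\ge c$. On $A$ we have $\kappa=0$ after $T/4$. By (\ref{free}), the process $J_t^p\exp(\frac12\gamma p^2\int_0^t\theta_s^2ds)$ is then a bounded stochastic integral with respect to $B-p\int\theta\,dt$, with terminal value $F(B_{T/2})$. The change of measure which makes this integrator a Brownian motion does not affect $\Gc_{T/2}$. Hence, for $T/4<t<T/2$,
\[
J_t^p=U(t,B_t),\qquad\sigma\hp_t=\frac{U_x}{U}(t,B_t),\qquad U(t,x)=F_0+\sum_na_ne^{-n^2(T/2-t)/2}\cos nx .
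\]
By (\ref{free}) again, $\hX^\gamma J$ and $J^p$ have the same stochastic logarithm on this interval. So, conditionally on $\Gc_{T/4}$ and on $A$, we have $\hP\ge c\,\P$ on $\Gc_{T/2}$.

Let $\langle\cdot\rangle$ denote the average over a period of $\cos x$. For $3T/8\le t<T/2$, the law of $B_t$ modulo this period, given $\Gc_{T/4}$, has a density bounded below. Theorem \ref{twosided} and Jensen's inequality give
\[
e_k\ge c\int_{3T/8}^{T/2}\big\langle(|U_x(t,\cdot)|-Ck)_+\big\rangle^2dt .
\]
For $0<T/2-t\le T/(8n^2)$ we have
\[
\langle|U_x|\rangle\ge|\langle U_x\sin nx\rangle|\ge\tfrac12na_ne^{-T/16}.
\]
If $C_1$ is large, the integrand is therefore at least $cn^2a_n^2$ on an interval of length $T/(8n^2)$.
\end{proof}

Let $\omega$ be a modulus. We use a single frequency $n$, with $a_n=c_0\,\omega(1/n)$. By concavity and monotonicity,
\[
|F(x)-F(x')|\le c_0\,\omega(1/n)\min(2,n|x-x'|)\le2c_0\,\omega(|x-x'|).
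\]
So the model belongs to $\Mc(\omega)$ for a small $c_0$ independent of $n$.

Let $K=C_1k/c_0$, with $k$ so large that $K>\omega(1)$. We may assume $\omega^*(K)>0$. The supremum defining $\omega^*(K)$ is then attained at some $x\in(0,1)$. For $n=\lceil1/x\rceil$, concavity gives
\[
n\,\omega(1/n)\ge\omega(x)/x\ge K,\qquad\omega(1/n)\ge\omega(x)/2\ge\omega^*(K)/2 .
\]
Lemma \ref{fourier} yields $e_k\ge c\,\omega^*(K)^2$.

For $\omega(x)=K_0x^\alpha$, take the Weierstrass function with $a_{2^j}=c_02^{-j\alpha}$, $j\ge0$, and all other $a_n$ equal to zero. It is $\alpha$-H\"older, so the model belongs to $\Mc(\omega)$ for small $c_0$. For large $k$, apply Lemma \ref{fourier} with $n=2^j$, where $j$ is the least integer such that $c_02^{j(1-\alpha)}\ge C_1k$. This gives $e_k\ge c\,4^{-j\alpha}\ge c\,k^{-2\alpha/(1-\alpha)}$. \qed

\section{Proof of Proposition \ref{insider}}\label{appC}

We first solve the problem with a deterministic measurable intensity $l:[0,T]\to[0,\Lambda]$. Consider the equation
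\begin{equation}\label{ode}
-v'(t)=\max_x\Big\{m(x)v(t)+l(t)\big((1+\beta x)^\gamma e^{r(T-t)}-v(t)\big)\Big\},\qquad v(T)=1,
\end{equation}
where $x$ ranges over $\{1+\beta x\ge0\}$ if $l(t)>0$ and over $\R$ otherwise.

\begin{Lemma}\label{odelemma}
Equation (\ref{ode}) has a solution $v^l$ with $1\le v^l\le C$. It is the pre-default value for the intensity $l$, and the optimal strategy is bounded by $C$. If $l$ and $l'$ have the same zero set, then $\sup|v^l-v^{l'}|\le C\sup|l-l'|$.
\end{Lemma}

\begin{proof}
For $v\ge1/2$, comparison with $x=0$ shows that the maximizer is bounded by $C$. The right side is thus Lipschitz in $v\ge1/2$, and it is non-negative at $v=1$. This gives a solution with $1\le v^l\le C$. By It\^o's formula,
\[
(X_t^\pi)^\gamma\big(v^l(t)(1-N_t)+e^{r(T-t)}N_t\big)
\]
is a supermartingale for every admissible $\pi$. It is a martingale for the bounded strategy equal to the maximizer up to default and to $\pi^M$ afterwards. For the last assertion, the two maxima are taken over the same sets, and Gronwall's lemma applies.
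\end{proof}

For the healthy state, consider
\begin{equation}\label{pde}
U_t+\tfrac12U_{xx}+prU+pq\,\big(v^\ell(t)(U\vee1)^\gamma-U\big)=0,\qquad U(T,\cdot)=1 .
\end{equation}
The nonlinearity is Lipschitz in $U$, uniformly over $q\in\Qc$. Picard iteration in Duhamel's formula gives a solution with $|U|\le C$. The gradient of the heat kernel at time $s$ has $L^1$ norm at most $s^{-1/2}$, so $|U_x|\le C$ as well. The solution is classical by interior Schauder estimates. The constant $1$ is a subsolution, so $U\ge1$.

Put $v=U^{1/p}$ and
\[
\mathcal J_t=v(t,\xi_t)(1-Y_t)+v^\ell(t)Y_t(1-N_t)+e^{r(T-t)}N_t .
\]
On $\{Y=0\}$, the drift of $(X^\pi)^\gamma\mathcal J$ is $(X^\pi)^\gamma$ times
\[
v_t+\tfrac12v_{xx}-\gamma p\theta v_x+q(v^\ell-v)+m(\pi)v+\gamma\sigma\pi v_x .
\]
The maximum over $\pi\in\R$ is attained at $\pi^M+U_x/(\sigma U)$, which is bounded. The maximal value is $v^{1-p}/p$ times the left side of (\ref{pde}), and so it is zero. On $\{Y=1\}$ we use Lemma \ref{odelemma}. Thus $(X^\pi)^\gamma\mathcal J$ is an $\F$-supermartingale for every strategy of the insider, and a martingale for a strategy bounded by $C$. Since $\mathcal J_T=1$, that strategy is optimal. \qed

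\section{Proof of Theorem \ref{parabola}}\label{appD}

Constants may depend on $a$ and $q$. Let
\[
V_t=\frac{\xi_t-x_0}{\sqrt{t_0-t}},\qquad t<t_0 .
\]
Then $V_0=a+1$, and $\zeta$ is a.s.\ the first time at which $V$ reaches $a$. Let $\bar\Phi$ be the standard Gaussian tail function. The process $\bar\Phi(V_t)=\P^*(\xi_{t_0}<x_0|\Gc_t)$ is a $\P^*$-martingale, and it tends a.s.\ to zero on $\{\zeta\ge t_0\}$. Therefore
\begin{equation}\label{rho}
\rho_t=\frac{\bar\Phi(V_{t\wedge\zeta})}{\bar\Phi(a)},\qquad d\rho_t=\phi_t\,d\xi_t\quad\text{with }|\phi_t|\le\frac C{\sqrt{t_0-t}} .
\end{equation}

The next lemma uses the reduction of square-root boundaries to an Ornstein--Uhlenbeck process, as in Breiman \cite{Br}.

\begin{Lemma}\label{OU}
Let $\varphi\ge0$ be bounded and measurable on $(a,\infty)$, and not a.e.\ zero. As $t\uparrow t_0$,
\[
(t_0-t)^{-(1+\nu(a))/2}\,\E^*\big[\1_{\zeta>t}\,\varphi(V_t)e^{-V_t^2/2}\big]
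\]
converges to a limit in $(0,\infty)$.
\end{Lemma}

\begin{proof}
The law up to time $t$ of the Brownian bridge from $(0,0)$ to $(t_0,x_0)$ has a density equal to a constant times $(t_0-t)^{-1/2}e^{-V_t^2/2}$. Under this law, and in the time scale $v=\frac12\log(t_0/(t_0-t))$, the process $V$ has generator $\partial_x^2-x\partial_x$. Let $(P_v)$ be its semigroup when it is killed at $a$. The quantity in the statement is a constant times $e^{\nu(a)v}P_v\varphi(a+1)$.

The lowest eigenvalue is simple and has a positive normalized eigenfunction $\varphi_0$. Hence $e^{\nu(a)v}P_v\varphi$ converges in the Gaussian $L^2$ space to $(\varphi,\varphi_0)\varphi_0$. The kernel of $P_1$ is dominated by the Mehler kernel, so $\varphi\mapsto P_1\varphi(a+1)$ is continuous on that space. The convergence therefore also holds at the point $a+1$.
\end{proof}

For the lower bound, (\ref{rho}) shows that $\rho_t(1-\rho_t)\ge c$ on $\{\zeta>t,\ a+1\le V_t\le a+2\}$. Apply Proposition \ref{touch} with $t_0-t=c/k^2$, where $c$ is small. Lemma \ref{OU} with $\varphi=\1_{[a+1,a+2]}$ then gives $e_k\ge c\,k^{-1-\nu(a)}$.

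For the upper bound we use the hypothesis that $\ell=0$ on $[0,t_0]$. It implies that (\ref{R}) holds on the whole of $[0,t_0]$, and that
\[
f_{t_0}=1-\exp\Big(-\int_0^{t_0}q(s,\xi_s)ds\Big).
\]
After $t_0$ we have $q=0$, so by (\ref{filter}) the pre-default intensity $\ell f$ is determined by $f_{t_0}$. Lemma \ref{odelemma} shows that $|\hp|\le C$ on $(t_0,T]$. This intensity is Lipschitz in $f_{t_0}$, and its zero set is the same for all $f_{t_0}>0$. By Lemma \ref{odelemma} again, $R_{t_0}$ is a function of $f_{t_0}$ which is Lipschitz on $(0,1]$. Thus
\[
R_{t_0}=\Psi(f_{t_0})+b\,\1_{\zeta<t_0}
\]
for a constant $b$ and a Lipschitz function $\Psi$ on $[0,1]$.

The first term is a Lipschitz functional of $\xi$ for the uniform norm. Such a functional has a bounded Malliavin derivative \cite[Proposition 3.2]{CN}, and hence a bounded martingale integrand by the Clark--Ocone formula. Identifying the integrands in (\ref{R}), we find $|\hp|\le C(1+|\phi|)$ on $[0,t_0]$.

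For large $k$, it follows that $(|\hp|-k)_+\le C|\phi|$ on $[0,t_0]$. By (\ref{rho}), $(|\hp|-k)_+$ vanishes outside $[t,t_0]$, where $t=t_0-C/k^2$. Since $\hP\le C\,\P^*$ on $\Gc_{t_0}$, Theorem \ref{twosided} gives
\[
e_k\le C\,\E^*\int_t^{t_0}\phi_s^2ds=C\,\E^*[\rho_t(1-\rho_t)]\le C\,\E^*\big[\1_{\zeta>t}\,e^{-V_t^2/2}\big].
\]
Lemma \ref{OU} with $\varphi=1$ bounds the last term by $C\,k^{-1-\nu(a)}$. \qed

\end{document}
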